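\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\deferred}[1]{\begin{proof}Deferred to Appendix~\ref{#1}.\end{proof}}

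\title{Two-Sided Coverage for Scaling-Score Conformal Rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction rectangle for multi-target regression needs one scale per target and
one common inflation factor. The scaling-score method of Rousseau and Messoudi
estimates all of them from the same $n$ calibration points and guarantees joint
coverage of at least $1-\alpha$. Its exact region is not a rectangle, and we show
that every rectangle enclosing it can have coverage arbitrarily close to one, even
for two targets and i.i.d.\ data. We construct a randomised \emph{debiased
rectangle} (SCD) whose coverage lies between $1-\alpha$ and $1-\alpha+\delta$ under
exchangeability alone, where $\delta$ may be any inverse polynomial in $n$. It does
not split the calibration set. On every data set it obeys the sandwich bound of the
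original method, with the ranks of the order statistics moved by at most
$s=O(\eta^{-6}\log^4(d/\delta))$, where $d$ is the number of targets and $\eta$ is a
second tolerance. Splitting moves these ranks by an amount of order $\sqrt n$. For
i.i.d.\ residuals with continuous marginals, the calibration-conditional coverage
of SCD is within $3\eta$ of $1-\alpha$ in mean. The rectangle is computable in
polynomial time. Its constants are large, so we also give a simpler rectangle with
an explicit two-sided bound for moderate $n$.
\end{abstract}

\noindent{\small\textbf{Keywords:} conformal prediction, multi-target regression,
prediction rectangles, overcoverage, bias correction}

%% ==========================================================================
\section{Introduction}
\label{sec:intro}

When a model predicts several responses at once, the most readable account of its
uncertainty is a list of intervals, one per response, that hold simultaneously.
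Such a list is a rectangle in $\RR^d$. The responses usually have different units
and are not equally predictable, so the proportions of the rectangle have to be
learned from data.

For a single response, split conformal prediction gives a \emph{two-sided}
guarantee: in the absence of ties, coverage lies between $1-\alpha$ and
$1-\alpha+1/(n+1)$ \citep{vovk2005,lei2018}. The lower bound makes the interval
safe, and the upper bound ensures that the error budget is actually spent. Keeping
both bounds is difficult once the proportions of a rectangle and its size are
learned from the same points.

One solution is to learn them from separate folds \citep{sampson2024}. Both bounds
survive, but each quantile is then estimated from only part of the data. The other
solution is transductive. \citet{rousseau2026} divide each residual coordinate by a
marginal quantile of the pooled calibration and test residuals. Their main theorem
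states that the resulting region $\calR_\alpha$ has coverage at least $1-\alpha$.
This region is defined implicitly and is not a rectangle, so they place it between
an inner rectangle (SCI), which has no guarantee, and an outer rectangle (SCO),
which inherits the lower bound. \citet{fan2025} also obtain their rectangle by
enlarging a transductive set. Enlargement says nothing about overcoverage.

We show that the two-sided guarantee can be recovered without splitting and without
any further assumption on the distribution. We add noise to the ranks that define
the scaling-score method and obtain two random rectangles, one slightly too small
and one slightly too large. A coin chooses between them. The correct probability
for this coin depends on the unseen test residual, and the main step is to
extrapolate it from the calibration set with exponentially small error.

The paper makes three contributions. The first is Theorem~\ref{thm:main}, which
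strengthens the guarantee of \citet{rousseau2026} under the same exchangeability
hypothesis: a single rectangle has coverage in $[1-\alpha,1-\alpha+\delta]$ and
departs from their construction by a polylogarithmic number of ranks. For i.i.d.\
data, the theorem also controls coverage given the calibration set. The second is
an elementary rectangle with a weaker but fully explicit two-sided bound
(Proposition~\ref{prop:simple}). The third is a pair of negative results: no
enclosure of $\calR_\alpha$ admits a non-trivial upper bound on coverage
(Proposition~\ref{prop:enclosure}), and a valid rectangle cannot keep both the base
ranks and the empirical coverage at their nominal values
(Proposition~\ref{prop:tradeoff}).

Earlier work is discussed in Section~\ref{sec:background} and notation is fixed in
Section~\ref{sec:setup}. Section~\ref{sec:method} contains the construction and its
guarantees, Section~\ref{sec:comparison} compares it with existing rectangles, and
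Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app:proofs}
contains all proofs.

%% ==========================================================================
\section{Background and Related Work}
\label{sec:background}

\subsection{Marginal and calibration-conditional coverage}

Conformal prediction ranks the score of a candidate response among the calibration
scores. If the score function is fixed, or is a symmetric function of the pooled
data, exchangeability bounds the marginal coverage from below
\citep{vovk2005,lei2018}. With a fixed score and i.i.d.\ data, the coverage given
the calibration set is also controlled \citep{vovk2012}. With a score fitted on the
pooled data this can fail \citep{bian2023}.

\subsection{Rectangles for multi-target regression}

CHR \citep{sampson2024} estimates marginal quantiles on one fold and calibrates on
another. TSCP \citep{fan2025} standardises transductively by means and standard
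deviations, and then bounds the unknown conformal threshold from above. The
scaling-score method \citep{rousseau2026} is the closest work to ours: the score,
the base quantiles and the form of the sandwich bound all come from it.

Rectangles of other shapes can be calibrated without splitting. Statistically
equivalent blocks \citep{wald1943,tukey1947,fraser1951} give exact coverage, but
each cut may depend only on what earlier cuts have revealed, which does not in
general include full-sample marginal quantiles. \citet{lutzow2026} calibrate several
parameters at once by scenario optimisation. The expected-coverage bound for their
removal scheme requires at most $\alpha(n+1)$ parameters.

\subsection{Origins of the techniques}

Adding noise to ranks before taking a maximum is standard in differential privacy
\citep{dwork2014}, and the proof of Proposition~\ref{prop:simple} adapts the usual
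analysis of a noisy maximum. Measuring a threshold by the number of ranks needed to
reach it follows the inverse sensitivity mechanism \citep{asi2020}. Our coin is an
iterated bias correction in the sense of \citet{hall1988} and
\citet{koltchinskii2021}, with a weighted deletion chain in place of the bootstrap.
Its error is bounded by Cauchy estimates on shrinking complex domains, as in
averaging theory \citep{neishtadt1984}. The conditional guarantee uses a
second-moment stability argument \citep{bousquet2002}. Finally, the underlying
difficulty resembles impartial selection \citep{alon2011}: the small coordinates of
a residual may affect whether other points are covered, but not whether it is
covered itself.

%% ==========================================================================
\section{Problem Setup and Notation}
\label{sec:setup}

A predictor $\hat f$ has been trained beforehand, and
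$e_i=|Y_i-\hat f(X_i)|\in\RR^d$ is the vector of absolute residuals of observation
$i$. We see $e_1,\dots,e_n$ and want a region for $e_{n+1}$. Residuals are taken to
be strictly positive. This can be arranged by adding a constant to them and
subtracting it from the final half-widths. Ties are allowed unless stated otherwise.

Coordinates are written $z^{(k)}$ for $k\in[d]$. The order $\preceq$ and the maximum
$\vee$ act coordinate-wise, $[0,h]=\prod_k[0,h^{(k)}]$ and
$[0,h)=\prod_k[0,h^{(k)})$. The vector $e_{(j)}$ collects the $j$-th smallest
calibration residual of each coordinate. The scaling score with base $b$ is
\[
  \sigma(z;b)=\max_{k\in[d]} z^{(k)}/b^{(k)},
\]
and $\lambda_j(b)$ denotes the $j$-th smallest of
$\sigma(e_1;b),\dots,\sigma(e_n;b)$. For levels $\alpha,\gamma\in(0,1)$ put
\[
  N=n+1,\qquad q=\lceil(1-\alpha)N\rceil,\qquad m=\lceil\gamma N\rceil,
\]
and suppose that $q\le n$ and $2\le m\le n$.

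Let $L=e_{(m-1)}$ and $U=e_{(m)}$, and let $b(z)$ be the coordinate-wise clamp of
$z$ to $[L,U]$. The region of \citet{rousseau2026} is
$\calR_\alpha=\{z\succeq0:\sigma(z;b(z))\le\lambda_q(b(z))\}$. Their Theorem~3 and
Propositions~10 and~12 state that $\PP(e_{n+1}\in\calR_\alpha)\ge1-\alpha$ for
exchangeable residuals and that
\begin{equation}\label{eq:old}
  \mathrm{SCI}=[0,\lambda_q(U)L]\ \subseteq\ \calR_\alpha\ \subseteq\
  [0,\lambda_q(L)U]=\mathrm{SCO}.
\end{equation}

%% ==========================================================================
\section{The Debiased Scaling-Score Method}
\label{sec:method}

We first say what it means to stay close to the scaling-score method
(Section~\ref{sec:slack}) and show what noise alone achieves
(Section~\ref{sec:simple}). We then build the two candidate rectangles
(Section~\ref{sec:candidates}) and the coin that chooses between them
(Section~\ref{sec:coin}).

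\subsection{Scaling rectangles with rank slack}
\label{sec:slack}

Exact coverage is trivial to obtain if any output is allowed. We therefore require
every output to have the following form.

\begin{definition}[$(s,\eta)$-scaling rectangle]\label{def:slack}
Let $1\le s<\min\{m,n-m,q,n-q\}$ be an integer and let $\eta>0$. A set
$[0,\lambda b]$ or $[0,\lambda b)$ is an \emph{$(s,\eta)$-scaling rectangle} if
\begin{enumerate}
\item[(a)] $e_{(m-s)}\preceq b\preceq e_{(m+s)}$;
\item[(b)] $\lambda_{q-s}(e_{(m+s)})\le\lambda\le\lambda_{q+s}(e_{(m-s)})$;
\item[(c)] $[0,\lambda b]$ contains at least $(1-\alpha-2\eta)n$ calibration
residuals, and $[0,\lambda b)$ contains at most $(1-\alpha+2\eta)n$.
\end{enumerate}
\end{definition}

By (a) and (b), such a rectangle lies between
\begin{equation}\label{eq:new}
  \calI_s=\bigl[0,\lambda_{q-s}(e_{(m+s)})\,e_{(m-s)}\bigr)
  \qquad\text{and}\qquad
  \calO_s=\bigl[0,\lambda_{q+s}(e_{(m-s)})\,e_{(m+s)}\bigr],
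\end{equation}
and so do all three sets in~\eqref{eq:old}. Condition (c) matters when this sandwich
is wide. It forbids reaching the nominal level by gambling between a far too small
and a far too large rectangle.

\subsection{Randomised base ranks}
\label{sec:simple}

Fix $\tau>0$ and draw independent ranks $m_1,\dots,m_d$ with
$\PP(m_k=m-j)=(1-e^{-1/\tau})e^{-j/\tau}$ for $j=0,1,\dots$. Let $h^{(k)}$ be the
$q$-th smallest of the numbers
\begin{equation}\label{eq:simple}
  \max\Bigl\{e_i^{(k)},\
  e^{(k)}_{(m_k)}\max_{l\ne k}\,e_i^{(l)}\big/e^{(l)}_{(m_l-1)}\Bigr\},
  \qquad i\in[n],
\end{equation}
where an empty maximum is zero. If some $m_l<2$, set every $h^{(k)}=\infty$.

\begin{proposition}[An explicit two-sided bound]\label{prop:simple}
Let $e_1,\dots,e_{n+1}$ be exchangeable, with almost surely no ties within any
coordinate. Then
\[
  e^{-3/\tau}\bigl(1-d\,e^{-(m-4)/\tau}\bigr)\Bigl(1-\frac qN\Bigr)
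  \ \le\ \PP\bigl(e_{n+1}\notin[0,h]\bigr)\ \le\ 1-\frac qN .
\]
\end{proposition}
\deferred{app:simple}

For example, $n=1499$, $d=16$, $\gamma=1-\alpha=0.9$ and $\tau=60$ give a coverage
between $0.900$ and $0.905$. The bound on the excess decays only like $1/\tau$, so
it cannot reach order $1/n$ unless the ranks move by an amount of order $n$. The
rest of this section makes the cost polylogarithmic.

\subsection{Lower and upper candidates}
\label{sec:candidates}

Fix tolerances $0<\delta\le1/N$ and $0<\eta\le1$. With $c_0>0$ a small absolute
constant, set
\begin{equation}\label{eq:params}
\begin{gathered}
  p=1-\alpha+\frac\delta2,\qquad \ell=\log\frac{48d}{\delta},\qquad
  \eps=\frac{c_0\eta^6}{\ell^3},\\
  s=\Bigl\lceil\frac{8\ell}{\eps}\Bigr\rceil,\qquad
  M=\Bigl\lceil\frac{2\ell}{\eta^2}\Bigr\rceil,\qquad
  K=\Bigl\lceil\log_2\frac8\delta\Bigr\rceil .
\end{gathered}
\end{equation}
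The definitions below apply to any sample $D$ of residuals. The numbers $m$, $q$ and
those in~\eqref{eq:params} stay fixed when the size of $D$ changes. Let $C_k^-(y)$
and $C_k^+(y)$ count the points of $D$ whose $k$-th coordinate is $<y$ and $\le y$
respectively, and let $\Phi(t)=1/(1+e^{-t})$.

The \emph{noise} has three independent parts. The first is a number $\xi$ with
distribution function $\Phi$. The second consists of $M$ points
$\tilde e_1,\dots,\tilde e_M$ drawn uniformly from $D$ with replacement. The third
is the vector $\zeta_k=\log(E_k/E_0)$, $k\in[d]$, where $E_0,\dots,E_d$ are
independent standard exponential variables, so that
\begin{equation}\label{eq:logistic}
  \PP(\zeta_k>t_k\text{ for all }k)=\Bigl(1+\sum_k e^{t_k}\Bigr)^{-1}.
\end{equation}

\begin{definition}[Noisy base and soft rank]\label{def:soft}
The \emph{noisy base} $B\in[0,\infty]^d$ is given by
$B^{(k)}=\inf\{y>0:C_k^+(y)\ge m+\zeta_k/\eps\}$. For $0<\lambda<\infty$ and each
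sign, the \emph{soft rank} $\theta^\pm(\lambda)$ is the unique real solution of
\begin{equation}\label{eq:theta}
  \sum_{e_i\in D}\Phi\bigl(\theta-g_i^\pm(\lambda)\bigr)+\frac\theta\eps=q,
  \qquad\text{where}\quad
  g_i^\pm(\lambda)=\log\sum_{k=1}^d
  \exp\bigl\{\eps\bigl(C_k^\pm(e_i^{(k)}/\lambda)-m\bigr)\bigr\}.
\end{equation}
We put $\theta^\pm(0)=\infty$ and $\theta^\pm(\infty)=-\infty$.
\end{definition}

Informally, $\theta^\pm(\lambda)/\eps$ is the number of ranks by which $m$ and $q$
must move for $\lambda$ to become the conformal factor. Both functions are
non-increasing in $\lambda$, and $\theta^-\le\theta^+$.

\begin{definition}[Candidates]\label{def:candidates}
Define four initial segments of $[0,\infty]$:
\begin{align*}
  \Lambda^-&=\{\lambda:\theta^-(\lambda)\ge\xi+5\ell\}, &
  \calT^-&=\bigl\{\lambda:\#\{t:\sigma(\tilde e_t;B)\le\lambda\}\le(p-\eta)M\bigr\},\\
  \Lambda^+&=\{\lambda:\theta^+(\lambda)\ge\xi-5\ell\}, &
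  \calT^+&=\bigl\{\lambda:\#\{t:\sigma(\tilde e_t;B)<\lambda\}\le(p+\eta)M\bigr\}.
\end{align*}
Put $\calA^\pm=\Lambda^-\cup(\Lambda^+\cap\calT^\pm)$. The \emph{lower and upper
candidates} are $\calQ^\pm=\{z:\sigma(z;B)\in\calA^\pm\}$. We write $a^\pm(z;D)$ for
the probability, over the noise, that $z\in\calQ^\pm$.
\end{definition}

The sets $\Lambda^\pm$ enforce condition (b) of Definition~\ref{def:slack}, and the
sets $\calT^\pm$ enforce condition (c). Since $\Lambda^-\subseteq\Lambda^+$ and
$\calT^-\subseteq\calT^+$, we have $\calQ^-\subseteq\calQ^+$.

Call the noise \emph{typical} if $|\xi|\le\ell$, $\max_k|\zeta_k|\le\ell$, and the
empirical distribution functions of $\sigma(\cdot\,;B)$ on
$\tilde e_1,\dots,\tilde e_M$ and on $D$ differ by at most $\eta/2$ everywhere. The
Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990} bounds the failure
probability of the last condition by $2e^{-M\eta^2/2}$. Hence
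\begin{equation}\label{eq:typical}
  \PP(\text{the noise is not typical})\le(2d+4)e^{-\ell}\le\delta/8 .
\end{equation}

\subsection{The debiased rectangle}
\label{sec:coin}

Write $D-j$ for $D$ without its $j$-th point, and define
\[
  w_j(D)=a^+(e_j;D-j)-a^-(e_j;D-j),\qquad
  \rho(D)=\frac{p|D|-\sum_j a^-(e_j;D-j)}{\sum_j w_j(D)} .
\]
Choosing the upper candidate with probability $\rho(D)$ makes the leave-one-out
coverage on $D$ exactly $p$. We would like to evaluate $\rho$ on the pooled sample
of $n+1$ points, but one of them is missing. So we delete further points, observe
how $\rho$ changes, and extrapolate backwards.

\begin{definition}[Deletion chain and coin]\label{def:coin}
Let $D_0=D$, and obtain $D_{i+1}$ from $D_i$ by deleting its $j$-th point with
probability proportional to $w_j(D_i)$. The \emph{coin probability} is
\begin{equation}\label{eq:coin}
  \varphi(D)=\sum_{i=0}^{K-1}(-1)^i\binom{K}{i+1}\,\EE\bigl[\rho(D_i)\bigr].
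\end{equation}
\end{definition}

\begin{algorithm}[ht]
\caption{SCD: Debiased Scaling-Score Rectangle}
\label{alg:scd}
\KwIn{Calibration residuals $D=(e_1,\dots,e_n)$, levels $\alpha,\gamma$, tolerances
$\delta,\eta$}
\KwOut{A rectangle $\calQ$ of residuals}
Draw the noise and form $\calQ^-$ and $\calQ^+$\;
\eIf{the noise is typical}{
  $\calQ\leftarrow\calQ^+$ with probability $\varphi(D)$, independently of the noise;
  otherwise $\calQ\leftarrow\calQ^-$\;
}{
  $\calQ\leftarrow[0,\lambda_q(U)U]$\;
}
At a test input $X_{n+1}$, report $\{y:|y-\hat f(X_{n+1})|\in\calQ\}$\;
\end{algorithm}

We can now state the main result.

\begin{theorem}[Two-sided validity]\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let
$0<\delta\le1/(n+1)$ and $0<\eta\le1$, and suppose that
\[
  s=\Bigl\lceil\frac{8\log^4(48d/\delta)}{c_0\,\eta^6}\Bigr\rceil
  <\min\{m,\,n-m,\,q,\,n-q\}.
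\]
Then Algorithm~\ref{alg:scd} is well defined, and its output $\calQ$ satisfies:
\begin{enumerate}
\item For every calibration set and every outcome of the randomisation, $\calQ$ is
an $(s,\eta)$-scaling rectangle. In particular,
$\calI_s\subseteq\calQ\subseteq\calO_s$.
\item If $e_1,\dots,e_{n+1}$ are exchangeable, then
\[
  1-\alpha\ \le\ \PP(e_{n+1}\in\calQ)\ \le\ 1-\alpha+\delta .
\]
\item If they are i.i.d.\ with a law $P$ whose marginals have no atoms, then
\[
  \EE\,\bigl|P(\calQ)-(1-\alpha)\bigr|\le3\eta .
\]
\end{enumerate}
\end{theorem}
\deferred{app:main}

In item~3, $P(\calQ)$ is the coverage given both the calibration set and the
randomisation. The expectations in~\eqref{eq:coin} need not be evaluated exactly.

\begin{proposition}[Polynomial time]\label{prop:time}
Theorem~\ref{thm:main} remains true with $\varphi(D)$ replaced by a suitable Monte
Carlo estimate. The algorithm then uses a number of real operations and random draws
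that is polynomial in $n$, $d$ and $1/\delta$.
\end{proposition}
\deferred{app:rest}

\subsection{Choice of \texorpdfstring{$\delta$ and $\eta$}{delta and eta}}

The tolerance $\delta$ is cheap, since replacing $1/N$ by $N^{-100}$ multiplies $s$
by a constant at most. The dimension is equally cheap: for fixed $\alpha,\gamma,\eta$
and $\delta=1/N$, the hypothesis holds for large $n$ whenever $\log d=o(n^{1/4})$.
If $d$ and $1/\delta$ are polynomial in $n$, the choice $\eta=1/\log n$ gives
$s=O(\log^{10}n)$ and a conditional coverage that converges to $1-\alpha$, uniformly
over the laws in item~3.

The cost in $\eta$ is polynomial. Some polynomial cost is unavoidable, even if only
the lower bound on coverage is required.

\begin{proposition}[Slack is necessary]\label{prop:tradeoff}
Let $d=2$, $\gamma=1/2$, $\alpha\le1/4$ and $s\le n/8$. Suppose that a possibly
randomised rule always returns an $(s,\eta)$-scaling rectangle and has coverage at
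least $1-\alpha$ under every exchangeable law. Then $s\,(\eta+n^{-1/2})\ge c\,\alpha$
for an absolute constant $c>0$.
\end{proposition}
\deferred{app:rest}

%% ==========================================================================
\section{Comparison with Existing Rectangles}
\label{sec:comparison}

Our comparison is theoretical, and we report no experiments.

\paragraph{Enclosing rectangles.}
One might hope to obtain an upper bound on coverage by enclosing $\calR_\alpha$ more
tightly than SCO does. This is impossible, including at the recommended level
$\gamma=1-\alpha$.

\begin{proposition}[Enclosures can cover almost always]\label{prop:enclosure}
Let $d\ge2$, $\gamma\le1-\alpha$ and $\kappa>0$. For every $n$ there is a law with
continuous marginals such that, for i.i.d.\ residuals, every data-dependent
rectangle containing $\calR_\alpha$ has coverage at least $1-\kappa$. Under the same
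law, SCI has coverage at most $m/N+\kappa$.
\end{proposition}
\deferred{app:rest}

\paragraph{Split rectangles.}
After a random split, one fold has at most $n/2$ points. A quantile of that fold has
a rank in the full sample that fluctuates on a scale of at least $\sqrt n$. This
error affects the base or the factor, depending on which fold is the smaller.
Table~\ref{tab:summary} summarises the comparison.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Rectangle & Splits the data & Bound on overcoverage & Displacement of ranks\\
\midrule
SCO \citep{rousseau2026} & no & $\alpha$ (sharp) & at most $1$\\
CHR \citep{sampson2024} & yes & $O(1/n)$ & order $\sqrt n$\\
SCD (Theorem~\ref{thm:main}) & no & any $\delta\le1/(n+1)$ & $O(\log^4(d/\delta))$\\
\bottomrule
\end{tabular}
\caption{Valid rectangles built from marginal quantiles. The CHR row assumes equal
folds and no ties. The SCD row is for fixed $\eta$, under the hypothesis of
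Theorem~\ref{thm:main}.}
\label{tab:summary}
\end{table}

\paragraph{Volume.}
For smooth distributions, a small rank slack means that SCD and $\calR_\alpha$ are
almost the same set.

\begin{proposition}[Width of the sandwich]\label{prop:smooth}
Fix $d$, $\alpha$ and $\gamma$. Let the residuals be i.i.d.\ with a continuous
positive density on $(0,\infty)^d$, and let $\log n\le s=o(n)$. Then corresponding
sides of $\calO_s$ and $\calI_s$ have ratio $1+O_P(s/n)$. Hence the volumes of any
$(s,\eta)$-scaling rectangle and of $\calR_\alpha$ have ratio $1+O_P(s/n)$.
\end{proposition}
\deferred{app:rest}

%% ==========================================================================
\section{Conclusion}
\label{sec:conclusion}

The one-sided guarantee of the scaling-score method can be made two-sided, for a
single rectangle and under exchangeability alone, by moving its order statistics a
polylogarithmic number of ranks. For i.i.d.\ data the same rectangle has a
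calibration-conditional guarantee. No enclosure of the transductive region has
either two-sided property.

The constant $c_0$ produced by our proof is very small. Theorem~\ref{thm:main}
therefore applies only to calibration sets far larger than those met in practice,
and Proposition~\ref{prop:simple} is the bound to use at ordinary sizes. We do not
claim that the exponents in $s$ are optimal. We also do not know whether a
deterministic rule can satisfy the theorem, or whether $\delta=0$ is attainable with
polylogarithmic slack.

%% ==========================================================================
%% ==========================================================================
\appendix
\section{Proofs}
\label{app:proofs}

For each of our rules, the law of the output does not depend on the order of the
calibration points. Under exchangeability, the coverage is therefore the expectation
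of the average, over $j\in[N]$, of the probability that $e_j$ is covered by the rule
applied to the other $n$ points. To bound marginal coverage, it suffices to bound
this average for every fixed array $e_1,\dots,e_N$. We write $\one$ for the all-ones
vector and $\one_j$ for the $j$-th unit vector.

\subsection{Proof of Proposition~\ref{prop:simple}}
\label{app:simple}

Fix the array, and let $\beta_k(t)$ be the $t$-th smallest of its $N$ values in
coordinate $k$. After any one point is deleted,
\begin{equation}\label{eq:interlace}
  \beta_k(t)\le e^{(k)}_{(t)}\le\beta_k(t+1).
\end{equation}
For $v\in[N]^d$ put $\beta(v)=(\beta_k(v_k))_k$, and order the points by
$\sigma(\cdot\,;\beta(v))$, breaking ties by index.

\emph{Upper bound.} We may assume that all $m_l\ge2$. Put $b=\beta(m_1,\dots,m_d)$.
If $j$ is among the first $q$ points for this base, then
$e_j^{(k)}\le b^{(k)}\lambda_q(b)$ for all $k$, with $\lambda_q$ computed from the
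other points. The right side is the $q$-th smallest of
$\max\{e_i^{(k)},b^{(k)}\max_{l\ne k}e_i^{(l)}/b^{(l)}\}$, $i\ne j$.
By~\eqref{eq:interlace}, $b^{(k)}\le e^{(k)}_{(m_k)}$ and
$b^{(l)}\ge e^{(l)}_{(m_l-1)}$, so this is at most $h^{(k)}$. Thus at least $q$
points are covered.

\emph{Lower bound.} Let $f_{jk}(v)=1$ if $v\in\{4,\dots,N\}^d$, the point $j$ is
among the last $N-q$ for the base $\beta(v)$, and $k$ is the first coordinate
attaining its score. Let $f_{jk}(v)=0$ for all other $v\in\mathbb Z^d$. With
$V=(m_l-1)_l$,
\[
  \sum_{j,k}\EE f_{jk}(V)=(N-q)\,\PP(\min_l m_l\ge5)
  \ge(N-q)\bigl(1-de^{-(m-4)/\tau}\bigr).
\]
Since $\PP(V=v-3\one_k)\ge e^{-3/\tau}\PP(V=v)$ for all $v$, we also have
$\EE f_{jk}(V+3\one_k)\ge e^{-3/\tau}\EE f_{jk}(V)$.

Suppose that $f_{jk}(V+3\one_k)=1$. Then all $m_l\ge2$, and at least $q$ points
$i\ne j$ satisfy
\[
  e_i^{(k)}<e_j^{(k)}\qquad\text{and}\qquad
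  \beta_k(m_k+2)\,e_i^{(l)}/\beta_l(m_l-1)\le e_j^{(k)}\quad(l\ne k).
\]
By~\eqref{eq:interlace} and the absence of ties, $h^{(k)}<e_j^{(k)}$, so $j$ is
missed. Moreover, $k$ is the only coordinate attaining the score of $e_j$ for the
base $\beta(V)$, because this base is strictly smaller in coordinate $k$ and
unchanged elsewhere. For fixed $j$, the events $\{f_{jk}(V+3\one_k)=1\}$ are
therefore disjoint. Summing over $j$ and $k$ proves the bound. \qed

\subsection{Weighted samples}

Assume the hypotheses of Theorem~\ref{thm:main} and fix an array $e_1,\dots,e_N$. We
give point $i$ a weight $x_i\ge0$ and write $|x|=\sum_ix_i$. Section~\ref{sec:candidates}
extends to this setting: counts and distribution functions on $D$ are weighted, the
$i$-th term of the sum defining $\theta$ in~\eqref{eq:theta} is multiplied by $x_i$,
and the $\tilde e_t$ are drawn with probabilities $x_i/|x|$. This defines
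$a^\pm(z;x)$. For $x\in\{0,1\}^N$ we recover the original definitions for the
corresponding subsample. Put
\[
  \omega=\frac\ell\eps,\qquad r=\frac1{100\eps},\qquad T=\frac{9\ell}{\eta^2},\qquad
  R=8K+1,\qquad \ball(t)=\{x\in\mathbb C^N:\|x-\one\|_1\le t\}.
\]
We keep the notation $|x|=\sum_ix_i$ for complex weights. Holomorphic on $\ball(t)$
means holomorphic on a neighbourhood of it. We will use
\[
  e^\ell\ge48dN,\qquad K\le2\ell,\qquad M\le3\ell/\eta^2,\qquad
  r\le\omega\le s/8<n/8 .
\]
For small $c_0$ we also have $1/n\le\eta^2/100$.

Directly from the definition of $B$,
\begin{equation}\label{eq:B}
  B^{(k)}>y\iff\zeta_k>\eps\bigl(C_k^+(y)-m\bigr),\qquad
  B^{(k)}\ge y\iff\zeta_k>\eps\bigl(C_k^-(y)-m\bigr),
\end{equation}
for $y\in[0,\infty)$ and $y\in(0,\infty]$ respectively. For non-negative
$x\in\ball(r)$, the bound~\eqref{eq:typical} still holds, and typical noise gives
$B\in(0,\infty)^d$. For such $x$ and $0<\lambda<\infty$,
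\begin{equation}\label{eq:lip}
  |g_i^\pm(\lambda;x)-g_i^\pm(\lambda;\one)|\le\eps r,\qquad
  |\theta^\pm(\lambda;x)-\theta^\pm(\lambda;\one)|\le\eps r .
\end{equation}
The first bound holds because each count moves by at most $r$. For the second,
shifting $\theta$ by $\eps r$ offsets the change in every $g_i^\pm$. It also moves
$\theta/\eps$ by $r$, which offsets the change in the multipliers $x_i$.

\begin{lemma}[Holomorphic extension]\label{lem:holo}
For each $z\in(0,\infty)^d$, the functions $a^\pm(z;\cdot)$ extend holomorphically
to $\ball(r)$, with modulus at most $e^{8\ell/\eta^2}$.
\end{lemma}

\begin{proof}
\emph{Soft rank.} Fix $\lambda\in(0,\infty)$ and a sign. On $\ball(r)$, the ratio
$e^{g_i(x)}/e^{g_i(\one)}$ is a convex combination of numbers $e^u$ with
$|u|\le0.01$. Thus $g_i$ is holomorphic and $|g_i(x)-g_i(\one)|\le0.02$. For real $y$
and complex $u$ with $|u|\le0.12$, the identity
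\[
  \Phi(y+u)-\Phi(y)=\Phi'(y)\,\frac{e^u-1}{1+\Phi(y)(e^u-1)}
\]
gives $|\Phi(y+u)-\Phi(y)-u\Phi'(y)|\le2|u|^2\Phi'(y)$ and $|\Phi(y+u)|\le2$. Let
$\theta_0=\theta(\lambda;\one)$, $S=\sum_i\Phi'(\theta_0-g_i(\one))$, and
\[
  F(t,x)=\sum_ix_i\Phi\bigl(\theta_0+t-g_i(x)\bigr)+(\theta_0+t)/\eps-q .
\]
Since $F(0,\one)=0$, for $|t|=0.1$ and $x\in\ball(r)$ we get
\[
  |F(t,x)-(S+1/\eps)t|\le(0.02+2\cdot0.12^2)S+2r<0.1\,(S+1/\eps).
\]
By Rouch\'e's theorem, $F(\cdot,x)$ has exactly one zero in $|t|<0.1$. This zero is
simple, hence holomorphic in $x$. It is real when $x$ is real, so it extends
$\theta(\lambda;x)-\theta_0$. Consequently
$\PP(\lambda\in\Lambda^\pm)=\Phi(\theta^\pm(\lambda;x)\pm5\ell)$ extends with modulus
at most $2$. For $\lambda\in\{0,\infty\}$ this probability is constant.

\emph{Base.} Consider a finite intersection of events $\{\sigma(z';B)\le t\}$ or
$\{\sigma(z';B)<t\}$. Unless it is empty, it imposes at most one lower bound on each
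$B^{(k)}$, and these bounds do not depend on $x$. By~\eqref{eq:logistic}
and~\eqref{eq:B}, its probability is $1/(1+V(x))$, where $V(x)$ is a sum of terms
$\exp\{\eps(C_k^\pm(y_k)-m)\}$. On $\ball(r)$ each term has positive real part. The
probability therefore extends with modulus at most $1$.

\emph{Assembly.} Condition on the indices of $\tilde e_1,\dots,\tilde e_M$. Their
probabilities extend holomorphically, and the moduli of these extensions sum to at
most $((N+r)/(N-r))^M\le2^M$. The score $\sigma(z;B)$ lies in a set of at most
$dN+2$ values that does not depend on $x$. For each value $\lambda$, the $M$
comparisons that decide whether $\lambda\in\calT^\pm$ have $2^M$ possible outcomes.
By inclusion--exclusion, the joint probability of a value and an outcome is a signed
sum of at most $2^{M+1}$ probabilities of the type just treated. Given the value and
the outcome, $z$ is accepted with probability $\PP(\lambda\in\Lambda^-)$ or
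$\PP(\lambda\in\Lambda^+)$. The resulting finite sum is holomorphic, with modulus at
most $4(dN+2)8^M\le e^{8\ell/\eta^2}$.
\end{proof}

This bound is crude. The next lemma sharpens it using information at real weights.

\begin{lemma}[From real to complex weights]\label{lem:two}
Let $f$ be holomorphic on $\ball(r)$ with $|f|\le\mu e^T$. Suppose that
$|f(x)|\le\mu$ for all real $x\succeq\one$ in $\ball(r)$. Then, for
$x\in\ball(r/(2T^2))$,
\[
  |f(x)-f(\one)|\le10\,T^2\mu\,\|x-\one\|_1/r .
\]
\end{lemma}

\begin{proof}
Write $x_j-1=(u_j+\mathrm iv_j)^2$ with $u_j,v_j$ real, and define the curve
$x_j(t)=1+(u_j+tv_j)^2$. Then $x(\mathrm i)=x$, and $x(t)\succeq\one$ for real $t$.
For complex $|t|\le T$, Cauchy--Schwarz gives
$\|x(t)-\one\|_1\le(1+T^2)\|x-\one\|_1\le r$. On the upper half-disc of radius $T$,
the subharmonic function $\log(|f(x(t))|/\mu)$ is therefore at most $T$, and it is at
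most $0$ on the diameter. By the two-constants theorem \citep{ransford1995}, it is
bounded by $T$ times the harmonic measure of the arc, which is
$\frac2\pi\arg\frac{T+t}{T-t}$. At $t=\mathrm i$ this measure equals
$\frac4\pi\arctan\frac1T$. Hence $|f(x)|\le e^{4/\pi}\mu\le4\mu$. So
$|f-f(\one)|\le5\mu$ on $\ball(r/(2T^2))$, and the Schwarz lemma on complex lines
through $\one$ finishes the proof.
\end{proof}

From now on, $\sigma_j=\sigma(e_j;B)$.

\begin{lemma}[Reference sets]\label{lem:ref}
There are sets $J^-,J^+\subseteq[N]$, depending only on the array, with
\[
  |J^-|\le pN-3\omega,\qquad |J^+|\le(1-p)N-3\omega,
\]
such that the following hold for every non-negative $x\in\ball(r)$ and every $j$.
\begin{enumerate}
\item For typical noise, $\sigma_j\in\Lambda^-$ implies $j\in J^-$, and
$\sigma_j\notin\Lambda^+$ implies $j\in J^+$.
\item $\PP_x(\sigma_j\notin\Lambda^-)\le2\,\PP_\one(\sigma_j\notin\Lambda^-)$ and
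$\PP_x(\sigma_j\in\Lambda^+)\le2\,\PP_\one(\sigma_j\in\Lambda^+)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With all functions evaluated at the weights $\one$, and $\lambda$ ranging over
$(0,\infty)$, define
\[
  J^-=\bigcup_{\lambda:\,\theta^-(\lambda)\ge3.5\ell}\{j:g_j^-(\lambda)\le2.5\ell\},
  \qquad
  J^+=\bigcup_{\lambda:\,\theta^+(\lambda)\le-3.5\ell}\{j:g_j^+(\lambda)\ge-2.5\ell\}.
\]
In each union the sets are nested, so it suffices to bound their sizes one at a
time. In~\eqref{eq:theta}, a member of a set of the first kind contributes at least
$1-e^{-\ell}$, and a member of a set of the second kind contributes at most
$e^{-\ell}$. Hence $|J^-|\le q-3.5\omega+1$ and $|J^+|\le N-q-3.5\omega+1$. The size
bounds follow from $|q-pN|\le1$.

For item~1, let the noise be typical. If $\sigma_j\in\Lambda^-$, then
$\theta^-(\sigma_j;x)\ge4\ell$. Also $e_j/\sigma_j\preceq B$, so~\eqref{eq:B} gives
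$g_j^-(\sigma_j;x)\le\ell+\log d\le2\ell$. By~\eqref{eq:lip}, $j\in J^-$. If
$\sigma_j\notin\Lambda^+$, then $\theta^+(\sigma_j;x)<-4\ell$. Some coordinate has
$e_j^{(k)}/\sigma_j=B^{(k)}$, so $g_j^+(\sigma_j;x)\ge-\ell$. By~\eqref{eq:lip},
$j\in J^+$.

For item~2, note first that by~\eqref{eq:lip} each $\Lambda^\pm$ at weights $x$ lies
between its versions at weights $\one$ with $\xi$ shifted by $\eps r$ and $-\eps r$.
Such a shift changes the logistic density by a factor of at most $e^{\eps r}$. Next,
for a fixed initial segment $\Lambda$, we have
$\PP_x(\sigma_j\in\Lambda)=1/(1+V(x))$ as in the proof of Lemma~\ref{lem:holo}, with
$e^{-\eps r}V(\one)\le V(x)\le e^{\eps r}V(\one)$. This probability and its
complement both change by a factor of at most $e^{\eps r}$. The total factor is
$e^{2\eps r}<2$.
\end{proof}

Define the in-sample margins of the two candidates,
\[
  \Delta^-=pN-\sum_ja^-(e_j;\one),\qquad \Delta^+=\sum_ja^+(e_j;\one)-pN .
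\]
They may be much smaller than $N$. The key estimate says that the total fluctuation
of the acceptance probabilities is smaller still.

\begin{lemma}[Relative stability]\label{lem:stable}
If $c_0$ is small enough, then for each sign:
\begin{enumerate}
\item $|a^\pm(z;x)-a^\pm(z;\one)|\le\eta^2/400$ for all $z$ and all
$x\in\ball(R+1)$;
\item $\Delta^\pm\ge1200R$;
\item $\sum_j\sup_{x\in\ball(R+1)}|a^\pm(e_j;x)-a^\pm(e_j;\one)|\le\Delta^\pm/400$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $\kappa=10T^2(R+1)/r$ is at most an absolute constant times $c_0\eta^2$.
Choose $c_0$ so that $\kappa\le\eta^2/(33\cdot400)$ and $\eta\omega\ge1200R$. Then
$R+1\le r/(2T^2)$, and item~1 follows from Lemmas~\ref{lem:holo} and~\ref{lem:two}
with $\mu=1$.

\emph{Lower candidate.} Let $x\succeq\one$ be real and in $\ball(r)$. Define
\[
  Z=pN-|J^-|+\#\{j\in J^-:\sigma_j\notin\Lambda^-\},\qquad \Gamma=\EE_\one Z .
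\]
By Lemma~\ref{lem:ref}, $3\omega\le Z\le N$ and $\EE_xZ\le2\Gamma$. For typical
noise, $Z=pN-\#\{j:\sigma_j\in\Lambda^-\}$.

Let $\mathcal E$ be the event that the noise is typical and $\calQ^-$ contains some
$e_j$ with $\sigma_j\notin\Lambda^-$. On $\mathcal E$, the largest score of an
accepted point belongs to $\calT^-$. By typicality, the accepted points then have
total weight at most $(p-\eta/2)|x|$. Since $x\succeq\one$, there are at most
$(p-\eta/2)N+r$ of them. Thus $Z\ge\eta N/2-r$ on $\mathcal E$. As $Z\ge r$, this
gives $Z\ge\eta N/4$, and Markov's inequality yields
\begin{equation}\label{eq:E}
  \PP_x(\mathcal E)\le8\Gamma/(\eta N).
\end{equation}

Now take $x=\one$ and consider $pN-\#\{j:e_j\in\calQ^-\}$, whose mean is $\Delta^-$.
For typical noise it equals $Z$ outside $\mathcal E$ and is at least $\eta N/2$ on
$\mathcal E$, so it is at least $\eta Z/2$. For any noise it is at least
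$\eta Z/2-2N$. By~\eqref{eq:typical} and $\delta\le1/N$,
\begin{equation}\label{eq:Delta}
  \Delta^-\ge\eta\Gamma/2-1/4\ge\eta\Gamma/3\ge\eta\omega .
\end{equation}
This proves item~2.

Return to real $x\succeq\one$ in $\ball(r)$. If $j\in J^-$, Lemma~\ref{lem:ref} gives
$1-a^-(e_j;x)\le2\PP_\one(\sigma_j\notin\Lambda^-)$. If $j\notin J^-$, then $e_j$ is
accepted only on $\mathcal E$ or for atypical noise, so~\eqref{eq:E} gives
$a^-(e_j;x)\le9\Gamma/(\eta N)$. With $\chi_j$ the indicator of $j\in J^-$, both cases
give
\[
  |a^-(e_j;x)-\chi_j|\le\mu_j:=2\chi_j\,\PP_\one(\sigma_j\notin\Lambda^-)
  +\frac{9\Gamma}{\eta N}.
\]
By~\eqref{eq:Delta}, $\sum_j\mu_j\le11\Gamma/\eta\le33\Delta^-/\eta^2$. Since
$\mu_j\ge1/N$, Lemma~\ref{lem:holo} shows that $|a^-(e_j;\cdot)-\chi_j|\le\mu_je^T$
on $\ball(r)$. Lemma~\ref{lem:two} then bounds the $j$-th term in item~3 by
$\kappa\mu_j$, and item~3 follows.

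\emph{Upper candidate.} We count rejected points instead. Put
\[
  Z=(1-p)N-|J^+|+\#\{j\in J^+:\sigma_j\in\Lambda^+\},\qquad\Gamma=\EE_\one Z.
\]
For typical noise, $Z=(1-p)N-\#\{j:\sigma_j\notin\Lambda^+\}$. Every point with
$\sigma_j\notin\Lambda^+$ is rejected. Let $\mathcal E$ be the event that the noise
is typical and some other point is rejected as well. On $\mathcal E$, the smallest
score of a rejected point lies outside $\calT^+$, so the rejected points have total
weight at most $(1-p-\eta/2)|x|$. The inequalities~\eqref{eq:E} and~\eqref{eq:Delta}
follow as before, with $\Delta^+$ in place of $\Delta^-$. So does the last step, with
$1-a^+$, $J^+$ and $\{\sigma_j\in\Lambda^+\}$ in place of $a^-$, $J^-$ and
$\{\sigma_j\notin\Lambda^-\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Any calibration set can be completed to an array by adding an arbitrary point. It
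then corresponds to the weights $\one-\one_N$, so the lemmas above apply to it.

\paragraph{The coin is well defined.}
For $x\in\ball(R)$ put
\[
  A^-(x)=p|x|-\sum_jx_j\,a^-(e_j;x-\one_j),\qquad
  A^+(x)=\sum_jx_j\,a^+(e_j;x-\one_j)-p|x| .
\]
Let $w_j(x)=(a^+-a^-)(e_j;x-\one_j)$, $W=A^-+A^+=\sum_jx_jw_j$ and
$\Delta=\Delta^-+\Delta^+$. By Lemma~\ref{lem:st able}, $|a^\pm|\le2$ on
$\ball(R+1)$, and
\begin{gather*}
  |A^\pm(x)-\Delta^\pm|\le3R+\Delta^\pm/400\le\Delta^\pm/200,\\
  \sum_j|x_jw_j(x)|\le\Delta+\Delta/400+4R\le1.01\,\Delta .
\end{gather*}
In particular $|W-\Delta|\le\Delta/200$. We may therefore define
\[
  \rho=\frac{A^-}{W},\qquad
  (\Pi f)(x)=\sum_j\frac{x_jw_j(x)}{W(x)}\,f(x-\one_j).
\]
On $\{0,1\}^N\cap\ball(R)$, these are the function $\rho$ and the transition
operator of the deletion chain in Section~\ref{sec:coin}; there $W\ge1$ and
$0\le\rho\le1$. On all of $\ball(R)$, the coefficients of $\Pi$ are holomorphic, they
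sum to $1$, and their moduli sum to at most $2$. With $\rho_0=\Delta^-/\Delta$,
\[
  |\rho-\rho_0|=\frac{|A^-\Delta^+-A^+\Delta^-|}{|W|\,\Delta}
  \le\frac{\rho_0(1-\rho_0)}{99}\qquad\text{on }\ball(R).
\]

Write $\|f\|_t$ for the supremum of $|f|$ on $\ball(t)$. If $f$ is holomorphic on
$\ball(t)$ and $8\le t\le R$, the Schwarz lemma in the variable $x_j$ gives
$|f(x)-f(x-\one_j)|\le2\|f\|_t/8$ for $x\in\ball(t-8)$. Hence
$\|(I-\Pi)f\|_{t-8}\le\|f\|_t/2$. Since $I-\Pi$ annihilates constants, iteration
gives
\begin{equation}\label{eq:geom}
  \|(I-\Pi)^i\rho\|_{R-8i}\le2^{-i}\rho_0(1-\rho_0)/99,\qquad1\le i\le K .
\end{equation}
The polynomials $\sum_{i<K}(-1)^i\binom K{i+1}t^i$ and $\sum_{i<K}(1-t)^i$ both equal
$(1-(1-t)^K)/t$. So~\eqref{eq:coin} reads
\begin{equation}\label{eq:phi}
  \varphi=\sum_{i<K}(I-\Pi)^i\rho,\qquad\text{and}\qquad
  \Pi\varphi=\rho-(I-\Pi)^K\rho .
\end{equation}
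By~\eqref{eq:geom}, $|\varphi-\rho_0|\le2\rho_0(1-\rho_0)/99$ on $\ball(1)$. Thus
$\varphi(D)\in[0,1]$ for every calibration set $D$.

\paragraph{Item 2.}
First ignore the fallback used for atypical noise. By~\eqref{eq:phi}, the sum of the
$N$ leave-one-out coverage probabilities is
\begin{align*}
  \sum_j\bigl[a^-(e_j;\one-\one_j)+w_j(\one)\,\varphi(\one-\one_j)\bigr]
  &=pN-A^-(\one)+W(\one)\,(\Pi\varphi)(\one)\\
  &=pN-W(\one)\,\bigl((I-\Pi)^K\rho\bigr)(\one).
\end{align*}
Since $W(\one)\le N$, the bound~\eqref{eq:geom} shows that their average is within
$2^{-K}\le\delta/8$ of $p$. By~\eqref{eq:typical}, the fallback changes it by at most
$\delta/8$. This holds for every array, so
\begin{equation}\label{eq:spare}
  1-\alpha+\delta/4\ \le\ \PP(e_{n+1}\in\calQ)\ \le\ 1-\alpha+3\delta/4 .
\end{equation}

\paragraph{Item 1.}
The fallback $[0,\lambda_q(U)U]$ satisfies (a)--(c) by monotonicity and
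$0\le q/n-(1-\alpha)\le2/n$. Let the noise be typical. Each candidate is
$[0,\hat\lambda B]$ or $[0,\hat\lambda B)$, where $\hat\lambda=\sup\calA^\pm$.
Condition (a) holds because $B^{(k)}$ is the order statistic of rank
$\lceil m+\zeta_k/\eps\rceil$.

For (b), let $0<\lambda<\lambda_{q-s}(e_{(m+s)})$. All but at most $q-s-1$
calibration points have a coordinate with $e_i^{(k)}/\lambda>e^{(k)}_{(m+s)}$, and
for them $g_i^-(\lambda)\ge\eps s\ge7\ell$. At $\theta=6\ell$, the left side
of~\eqref{eq:theta} is thus at most $q-s-1+ne^{-\ell}+6\omega\le q$. Hence
$\theta^-(\lambda)\ge6\ell$ and $\lambda\in\Lambda^-$. Now let
$\lambda>\lambda_{q+s}(e_{(m-s)})$. At least $q+s$ points have
$e_i^{(k)}/\lambda<e^{(k)}_{(m-s)}$ for all $k$, and for them
$g_i^+(\lambda)\le-\eps s+\log d\le-7\ell$. At $\theta=-6\ell$, the left side
of~\eqref{eq:theta} is at least $q+s-1-6\omega>q$. Hence $\theta^+(\lambda)<-6\ell$
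and $\lambda\notin\Lambda^+$. Since $\Lambda^-\subseteq\calA^\pm\subseteq\Lambda^+$,
condition (b) follows.

For (c), Lemma~\ref{lem:ref} shows that at most $pN-3\omega\le pn$ calibration scores
lie in $\Lambda^-$ and at least $n-|J^+|\ge pn$ lie in $\Lambda^+$. If
$\lambda<\hat\lambda$, then $\lambda\in\Lambda^-\cup\calT^+$, so by typicality at
most $(p+3\eta/2)n$ scores are $<\lambda$. If $\lambda>\hat\lambda$, then
$\lambda\notin\Lambda^+\cap\calT^-$, so at least $(p-3\eta/2)n$ scores are
$\le\lambda$. Letting $\lambda\to\hat\lambda$ and using $\delta\le\eta$ gives (c).

\paragraph{Item 3.}
Two calibration sets that differ in one point belong to a common array. By
Lemma~\ref{lem:stable}, replacing up to two calibration points therefore changes
$a^\pm(z;D)$ by at most $\beta=\eta^2/100$, for every $z$. Let $\chi(z)$ be one of the
four limits of the indicator of $\{tz\in\calQ^\pm\}$ as $t\uparrow1$ or
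$t\downarrow1$. For typical noise, these are the indicators of the closed and open
versions of the two candidates. By bounded convergence, the mean of $\chi(z)$ over
the noise has the same stability bound $\beta$. Moreover,
$\chi(z)\chi(z')=\chi(z\vee z')$.

Let $P_n$ be the empirical law of the calibration set. Let $G$ and $G'$ be fresh
draws from $P$, and put $v=\EE(P\chi)^2=\EE\chi(G\vee G')$. Exchanging fresh points
with calibration points gives
\[
  \EE[P\chi\cdot P_n\chi]=\EE\chi(G\vee e_1)\ge v-\beta,\qquad
  \EE(P_n\chi)^2\le\frac1n+\EE\chi(e_1\vee e_2)\le\frac1n+v+\beta .
\]
Hence $\EE|P\chi-P_n\chi|\le(3\beta+1/n)^{1/2}\le\eta/5$. The marginals of $P$ have
no atoms, so the open and closed versions of a rectangle have the same $P$-measure.
For typical noise, condition (c) then bounds $|P(\calQ)-(1-\alpha)|$ by $2\eta$ plus
the sum of the four differences $|P\chi-P_n\chi|$. Therefore
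$\EE|P(\calQ)-(1-\alpha)|\le2\eta+4\eta/5+\delta/8\le3\eta$. \qed

\subsection{Remaining proofs}
\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
The proofs of items 1 and 3 do not depend on the coin probability.
By~\eqref{eq:spare}, item~2 survives if $\varphi(D)$ is replaced by an independently
simulated $\hat\varphi\in[0,1]$ with $\EE|\hat\varphi-\varphi(D)|\le\delta/4$.

One draw of the pair $\calQ^-\subseteq\calQ^+$ takes polynomial time. Indeed,
$\theta^\pm(\lambda)\ge t$ is decided by evaluating the left side of~\eqref{eq:theta}
at $t$, and $\theta^\pm$ can jump only at the ratios $e_i^{(k)}/e_j^{(k)}$. With
$\lceil u^{-2}\rceil$ draws, each required value of $a^\pm$ is estimated with mean
absolute error at most $u$, and the estimated $w_j$ are non-negative. Along the
deletion chain, $W\ge1$ and $\rho\in[0,1]$. So the clipped estimate of $\rho$ has
mean error $O(nu)$, and so does each estimated transition law in total variation. (If
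all estimated $w_j$ vanish, use arbitrary values.) The alternating sum
in~\eqref{eq:coin}, evaluated along one simulated path, is then bounded by $2^K$ and
has bias $O(2^KKnu)$. Take $u$ to be a small multiple of $\delta/(2^KKn)$, average
$O(4^K/\delta^2)$ independent paths, and clip to $[0,1]$. Since $2^K\le16/\delta$,
the total cost is polynomial.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tradeoff}]
A point of type~1 is uniform on $[1,2]\times[0.2,0.4]$, and a point of type~2 is
uniform on $[0.2,0.4]\times[1,2]$. Calibrate on $t$ independent points of type~1 and
$n-t$ of type~2, in random order. Let $F_t$ and $G_t$ be the probabilities of missing
a fresh point of type~1 and of type~2.

Planar rectangles form a Vapnik--Chervonenkis class. For each type, the expected
supremum over rectangles of the difference between the sample count and its mean is
therefore $O(\sqrt n)$ \citep{boucheron2005}. By condition (c), there is an absolute
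constant $C$ such that
\[
  tF_t+(n-t)G_t\ge H:=(\alpha-2\eta)n-C\sqrt n\qquad\text{for every }t .
\]

Let $t_0=n-m-s$ and $t_1=m+s$, and let $h=\lambda b$ be the corner of the output. At
$t=t_0$, condition (a) forces $b^{(1)}\le0.4$ and $b^{(2)}\ge1$. If $h^{(1)}>1$, then
$h^{(2)}>2$, so all points of type~2 lie in $[0,h)$ and at least $(\alpha-2\eta)n$
points of type~1 lie outside it. If $h^{(1)}\le1$, then all $t_0\ge n/4\ge\alpha n$
points of type~1 lie outside it. Hence $t_0F_{t_0}\ge H$, and by symmetry
$(n-t_1)G_{t_1}\ge H$.

A randomly ordered sample of $t+1$ points of type~1 and $n-t$ points of type~2 is
exchangeable. Validity thus gives $(t+1)F_t+(n-t)G_{t+1}\le\alpha N$. Summing over
$t_0\le t<t_1$ and regrouping the terms yields
\[
  (t_1-t_0+1)\,H\le(t_1-t_0)\,\alpha N .
\]
Since $t_1-t_0+1\le2s+3\le5s$, we obtain $\alpha\le5s\,(2\eta+Cn^{-1/2}+1/n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:enclosure}]
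Let $V$ be uniform on $(0,1)$, and let all $d$ coordinates of the residual equal
$\exp(-e^{-AV})\in(0,1)$, with $A$ large. We treat $L$ and $U$ as scalars. The event
$A(V_{(m)}-V_{(m-1)})\ge\log2$ has probability $(1-A^{-1}\log2)^n$, which is at least
$1-\kappa$ for large $A$. On this event, $L\le U^2$.

The candidate $z=\one_k$ has base $U$ in coordinate $k$ and $L$ in the others, so its
score is $1/U$. Since $d\ge2$, the calibration scores are $e_i^{(1)}/L$. Since
$q\ge m$, their $q$-th smallest is at least $U/L\ge1/U$. Hence $\calR_\alpha$
contains all unit vectors, as well as the origin. Any rectangle containing
$\calR_\alpha$ then contains $[0,1]^d$ and covers $e_{n+1}$.

On the same event, each side of SCI is $e^{(1)}_{(q)}L/U\le L/U\le U$. The second
claim follows because $\PP(e^{(1)}_{n+1}\le U)=m/N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Slabs $\{z:y<z^{(k)}<y'\}$ and shells $[0,h')\setminus[0,h]$ form a
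Vapnik--Chervonenkis class. By the relative deviation inequality
\citep[Section~5]{boucheron2005}, with probability tending to one every set $S$ in
this class satisfies $P(S)\le2P_n(S)+C_d(\log n)/n$, where $C_d$ depends only on $d$.

Put $b=e_{(m+s)}$. The slab between $e^{(k)}_{(m-s)}$ and $e^{(k)}_{(m+s)}$ contains
fewer than $2s$ calibration points. So does the shell between $\lambda_{q-s}(b)\,b$
and $\lambda_{q+s}(b)\,b$. These sets therefore have $P$-measure $O_P(s/n)$. By the
Glivenko--Cantelli theorem, their endpoints converge to finite positive limits. The
density is bounded below on compact subsets of $(0,\infty)^d$, so
\[
  \varrho:=\max_k\frac{e^{(k)}_{(m+s)}}{e^{(k)}_{(m-s)}}=1+O_P(s/n),\qquad
  \frac{\lambda_{q+s}(b)}{\lambda_{q-s}(b)}=1+O_P(s/n).
\]
Finally, $\lambda_{q+s}(e_{(m-s)})\le\varrho\,\lambda_{q+s}(b)$. Each ratio of sides
in~\eqref{eq:new} thus lies between $1$ and
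$\varrho^2\lambda_{q+s}(b)/\lambda_{q-s}(b)$.
\end{proof}

\end{document}
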